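# On the Size of Recursive Approximate Information States in Robust Control with Additive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values an approximate information state must take when a finite, partially observed system is controlled against its worst-case total cost over $T$ steps. We require this state to be updated recursively and deterministically. We show that, in the worst case over systems, it is optimal to round the cost levels to the coarsest grid that the tolerated loss allows, and then keep the exact information state of the rounded system. This holds for every horizon, tolerance and finite set of cost levels, up to factors in the size and the loss that depend only on the numbers of states and levels. The trade-off is therefore decided by the arithmetic of the costs. Suppose that at most $n$ states are consistent with any history and that the loss $\Delta$ is at most a small multiple of $T$. Then the worst-case size has order $T^{n-1}$ for rational costs, and order $\min\{T^\kappa,\,T(T/\Delta)^{1-1/\kappa}\}^{n-1}$ for costs that span a real number field of degree $\kappa$. For $\kappa\ge2$, states that are certified by summing per-step errors can be forced to be polynomially larger. A numerical example shows the effect of the choice of grid.

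## I. Introduction

A controller in a safety-critical application often needs a guarantee on its total cost under every disturbance, although it sees only part of the system state. It cannot store an ever-growing history, so it keeps a summary called an *information state*. For terminal costs, the set of states consistent with the history is such a summary [2]. For additive costs, one also records the largest cost that could have been paid on the way to each of these states [3], [4]. The number of values of this record can grow with the horizon, even for a finite system.

Approximate information states give up some performance in return for a smaller summary. They were developed for stochastic problems in [5]. Dave, Venkatesh and Malikopoulos [1] introduced them for worst-case additive costs. They count the values of the exact state, which they call the *accrued distribution*, and bound the loss of an approximate state by a weighted sum of per-step errors. Other worst-case criteria are treated in [6], [7], and lower bounds on the loss of finite-memory controllers in discounted stochastic problems appear in [8]. We know of no work that determines how much approximation can save in the model of [1].

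The closest lower bound comes from data streams. Building on Ajtai et al. [10], Wang [9] proved that a deterministic machine needs $\Omega(T/n)^{n-1}$ states to estimate the counts of $n$ letters in a word of length $T\ge 3n$ to within $T/(3(n-1))$. We adapt Wang's potential function. For rational costs, our lower bound is essentially that theorem combined with a reduction from control. For other costs, approximation does save states, and we use lattice duality to determine how many. The resulting statement, Lemma 3, resembles the reductions of streaming algorithms to linear sketches [11], [12]. Those reductions need very long streams [13], whereas our horizon is fixed and our machines have a free clock. On the constructive side, rounding costs before running a dynamic program (DP) is classical [14], as is simplifying weights by Diophantine approximation [15].

This paper makes four contributions: (1) we prove that rounding the costs is optimal in the worst case over systems, up to constant factors in size and loss (Theorems 1 - 2); (2) for the task of estimating the accrued distribution, we prove that perturbing the costs is optimal in the same sense for each individual system with a constant hidden mode and unconstrained observations (Theorem 3); (3) we compute the trade-off under a Diophantine condition on the costs (Theorem 4); and (4) we show that the per-step criterion of [1] can miss this trade-off by a polynomial factor (Theorem 5).

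Section II states the model. Section III constructs information states from rounded costs, and Section IV gives the matching lower bounds. Section V evaluates the trade-off. Section VI contains a numerical example, and Section VII concludes.

## II. Model

### A. Notation and Preliminaries

As in [16], $[[X|y]]$ is the set of values of an uncertain variable $X$ that are consistent with a realization $y$. The symbol $|\cdot|$ denotes the cardinality of a set, the Euclidean norm of a vector, or the operator norm of a matrix. We write $[n]:=\{1,\dots,n\}$ and $\mathcal B_m:=\{-m,\dots,m\}^D$, where $D$ is clear from context. For a finite set $\mathcal S\subset\mathbb R^d$, $\operatorname{pk}(\mathcal S,\sigma)$ is the largest size of a subset whose pairwise distances exceed $\sigma$. The closed balls of radius $\sigma$ around a subset of that size cover $\mathcal S$.

We use Khinchin's transference theorem [17], with the constant of Håstad [18]. Let $\|\cdot\|$ be a norm on $\mathbb R^D$ that comes from an inner product, and let $\|\cdot\|_*$ be its dual. Then, for every $x\in\mathbb R^D$,

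$$\min_{u\in\mathbb Z^D}\|x-u\|_*\le(6D^2+1)\sup_{v\in\mathbb Z^D\setminus\{0\}}\frac{\operatorname{dist}(x\cdot v,\mathbb Z)}{\|v\|}.\tag{1}$$

### B. Problem Formulation

At times $t=0,\dots,T-1$, an agent observes $Y_t=h_t(X_t,N_t)\in\mathcal Y$, chooses $U_t\in\mathcal U$, and incurs an unobserved cost $c_t(X_t,U_t)$. The state starts in a known set $\mathcal X_0\subseteq\mathcal X$ and evolves as $X_{t+1}=f_t(X_t,U_t,W_t)$. All sets are finite. The initial state, the disturbances $W_t\in\mathcal W$ and the noises $N_t\in\mathcal N$ range independently over their sets.

A strategy $\boldsymbol g$ chooses $U_t$ as a function of the memory $M_t=(Y_{0:t},U_{0:t-1})$. Its performance $\mathcal J(\boldsymbol g)$ is the largest possible total cost, and its *loss* is $\mathcal J(\boldsymbol g)-\min_{\boldsymbol g'}\mathcal J(\boldsymbol g')$.

**Remark 1.** In [1], $\mathcal X_0=\mathcal X$. Our lower bounds carry over to that convention by adding one cost-free step that moves the state into $\mathcal X_0$. This step makes the system time-varying.

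**Definition 1.** A *recursive state* is a sequence $Z_t\in\mathcal Z_t$ with $Z_0=\phi_0(Y_0)$ and $Z_t=\phi_t(Z_{t-1},U_{t-1},Y_t)$. Its *size* is $\max_t|\mathcal Z_t|$. A *finite-state strategy* consists of a recursive state and control laws $U_t=g_t(Z_t)$.

The maps $\phi_t$ and $g_t$ are arbitrary, so neither the clock nor computation counts toward the size.

**Problem 1.** Given $\Delta\ge0$, find the smallest size at which a finite-state strategy can guarantee a loss of at most $\Delta$.

We describe systems by the parameters in the next two assumptions.

**Assumption 1.** Every conditional range $[[X_t|m_t]]$ has at most $n$ elements, where $n\ge2$.

**Assumption 2.** All costs belong to $\{0,\theta_1,\dots,\theta_k\}$, where $\theta\in\mathbb R_{>0}^k$ and $k\ge1$.

Including the level $0$ is a normalization, because shifting all costs changes no loss. We put $\theta_{\max}:=\max_j\theta_j$ and $\theta_\Sigma:=\sum_j\theta_j$.

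## III. Information States for Rounded Costs

In this section, we recall the exact information state and apply it to rounded costs. Let $\alpha_t(x|m_t)$ be the largest cost accrued before time $t$ along trajectories that are consistent with $m_t$ and have $X_t=x$. It equals $-\infty$ if there is no such trajectory. The *accrued distribution* is

$$r_t(x|m_t):=\alpha_t(x|m_t)-\max_{x'}\alpha_t(x'|m_t).\tag{2}$$

It is a recursive state. Indeed, $r_{t+1}(x'|m_t,u,y)=-\infty$ if $y\notin h_{t+1}(x',\mathcal N)$. Otherwise, up to normalization, it is the maximum of $r_t(x|m_t)+c_t(x,u)$ over all $x$ with $x'\in f_t(x,u,\mathcal W)$. It is known that some optimal strategy has the form $U_t=g_t(r_t(\cdot|M_t))$; see [1, Theorems 1 - 2 and Subsection III-D] and [3], [4].

All accrued costs lie in

$$\mathcal A_T(\theta):=\{\theta\cdot v:\ v\in\mathbb Z_{\ge0}^k,\ v_1+\dots+v_k\le T\}.$$

Moving the levels slightly can make many of these sums coincide.

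**Definition 2.** For $0<\epsilon<\theta_{\max}$, the *coarsest spacing* $\eta(\epsilon)$ is the largest $\eta>0$ such that every $\theta_j$ is within $\epsilon$ of $\eta\mathbb Z$. The vector $\theta^\epsilon$ is obtained by rounding each $\theta_j$ to a nearest multiple of $\eta(\epsilon)$. We set $\theta^0:=\theta$, and $\theta^\epsilon:=0$ for $\epsilon\ge\theta_{\max}$. Finally,

$$\nu(T,\epsilon):=|\mathcal A_T(\theta^\epsilon)|.$$

The largest spacing exists, because the admissible spacings form a closed subset of $(0,\infty)$ that contains $2\epsilon$ and is bounded by $\theta_{\max}+\epsilon$. It can be much larger than $2\epsilon$.

**Theorem 1.** *Let Assumptions 1 - 2 hold, and let $\rho\le2^{|\mathcal X|}$ bound the number of conditional ranges at any one time. For every $\hat\theta\in\mathbb R^k_{\ge0}$ with $\|\hat\theta-\theta\|_\infty\le\epsilon$, there is a finite-state strategy with loss at most $2\epsilon T$ and size at most*

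$$\rho\,n\,\big((2k)^k\,|\mathcal A_T(\hat\theta)|\big)^{n-1}.$$

*In particular, $|\mathcal A_T(\hat\theta)|$ may be replaced by $\nu(T,\epsilon)$.*

*Proof.* See Appendix A. ∎

## IV. Lower Bounds

In this section, we show that no other way of compressing the history improves on Theorem 1 in general. Subsection IV-A treats machines that estimate a running sum, and the next two subsections apply the result to our model.

### A. Trackers

**Definition 3.** Let $L\in\mathbb R^{d\times D}$. A *tracker* for $L$ of length $R$ and width $K$ is a deterministic machine that reads up to $R$ letters from $\{-1,0,1\}^D$. It has one initial state, at most $K$ states at each time, and transitions that may depend on time. It has *accuracy* $E$ if $|Lv-Lv'|\le E$ whenever two words of equal length, with sums $v$ and $v'$, reach the same state.

For $\epsilon>0$, we use the norm

$$\|v\|:=\big(|Lv|^2+\epsilon^2|v|^2\big)^{1/2}.$$

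**Definition 4.** For $0<\delta\le1$, a *$\delta$-frame* is a list $v_1,\dots,v_s\in\mathbb Z^D\setminus\{0\}$, with $0\le s\le d$, such that each $Lv_i$ is at distance at least $\delta\|v_i\|$ from the span of $Lv_1,\dots,Lv_{i-1}$.

A frame vector changes the running sum at a rate of at least $\delta\epsilon$ per letter. A tracker that repeatedly ignores this change accumulates a large error, so a frame of short vectors forces a fine resolution. The first lemma shows that, in the absence of such a frame, the columns of $L$ are close to a coarse lattice.

**Lemma 1.** *Let $\epsilon,\bar\lambda>0$ and $\delta=1/(2\sqrt d\,(6D^2+1))$. There are a $\delta$-frame $v_1,\dots,v_s$ with $\lambda_i:=\|v_i\|\le\bar\lambda$, a matrix $G\in\mathbb Z^{d\times D}$, and an invertible matrix $S$ with $|S^{-1}|\le2$, such that*

$$\hat L:=S\operatorname{diag}(\delta\lambda_1,\dots,\delta\lambda_d)\,G$$

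*satisfies $|\hat L-L|\le\epsilon$. Here $\lambda_i:=\bar\lambda$ for $i>s$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let $\epsilon>0$, $0<\delta\le1$, and let $m\ge1$ be an integer. Let $v_1,\dots,v_s$ be a $\delta$-frame with $\lambda_i:=\|v_i\|\le\epsilon m$. Every tracker of length at least $3(d+1)m$ and accuracy $\delta^d\epsilon m$ has width*

$$K\ge\frac12\operatorname{pk}\big(L\mathcal B_m,\,13(d+1)\epsilon m\big)\prod_{i=1}^s\frac{\epsilon m}{\lambda_i}.$$

*Proof.* See Appendix C. ∎

The same numbers $\lambda_i$ occur in both lemmas. Consequently, every approximate tracker is, up to a constant, as wide as an exact tracker for a nearby matrix.

**Lemma 3.** *For all positive integers $d,D,q$, there is a constant $C$ with the following property. Let $T\ge1$ and $\epsilon\ge0$. Suppose that $L\in\mathbb R^{d\times D}$ has a tracker of length $\lfloor T/q\rfloor$, accuracy $\epsilon T/C$ and width $K$. Then:*

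*1) Some $\hat L$ with $|\hat L-L|\le\epsilon$ satisfies $|\hat L\mathcal B_T|\le CK$.*

*2) If $D=dk$ and $L=I_d\otimes\theta^\top$, then $\nu(T,\epsilon)^d\le CK$.*

*Proof.* See Appendix D. ∎

### B. Optimality of Rounding

We construct a system $\Sigma$ in which jobs are assigned to $n$ machines, and the agent pays the load of one machine without knowing which. The state has four components:

- a constant hidden mode $i\in[n]$;
- a position $(j,l)\in[k]\times[4n]$, which cycles in lexicographic order;
- a bit $\beta$, which becomes $1$ permanently after the first nonzero action;
- the latest disturbance $w\in[n]$.

The agent observes everything except $i$. Initially $(j,l)=(1,1)$ and $\beta=0$, while $i$ and $w$ are arbitrary. At each step, the agent chooses $u\in\{0,\dots,n\}$, and one job of type $j$ and size $\theta_j$ is assigned as follows.

*1) Waiting ($\beta=u=0$):* The job goes to machine $w$ if $l=1$, and to machine $n$ otherwise.

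*2) Assigning (all other cases):* The job goes to machine $u$ if $1\le u<n$, or if $u=n$ and $l=1$. Otherwise, it goes to machine $1$.

The cost is $\theta_j$ if the job goes to machine $i$, and $0$ otherwise. We call one cycle of positions a *round*, and put $H:=\lfloor T/(8n^2k)\rfloor$. Jobs are issued only in the first $2nH$ rounds, and any remaining steps are free.

The system $\Sigma$ has $8n^3k$ states and satisfies Assumptions 1 - 2. For all horizons divisible by $8n^2k$, it is one and the same time-invariant system.

**Theorem 2.** *There is a constant $C$, depending only on $n$ and $k$, such that the following holds for all $\theta$, $T\ge1$ and $\epsilon\ge0$. Every finite-state strategy for $\Sigma$ with loss at most $\epsilon T/C$ has size at least $\nu(T,\epsilon)^{n-1}/C$.*

*Proof.* See Appendix E. ∎

Theorems 1 - 2 solve Problem 1 in the worst case over systems, up to constant factors in size and loss. The constants do not depend on the horizon, the tolerance, or the values of the costs.

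**Remark 2.** In [1, Remark 2], the number of accrued distributions is estimated by $|\mathcal A_t|^{|\mathcal X|}$. Taking $\epsilon=0$ shows that the worst-case size of an optimal strategy has order $|\mathcal A_T(\theta)|^{n-1}$. Approximation helps only by reducing the base of this power.

### C. Systems with a Constant Hidden Mode

Theorem 2 concerns one difficult system. If the recursive state must also estimate the accrued distribution, we obtain a matching bound for each system in a natural class.

We call a system *multi-model* if $X_t=(I,Y_t)$, where $I\in[n]$ is constant and hidden, the observations range freely over $\mathcal Y$ independently of $I$, and the cost $c(i,y,u)$ does not depend on time. A recursive state has *error* $\Delta$ if the vector $\big(r_t((i,y_t)|m_t)\big)_{i\in[n]}$ can be recovered from $(t,Z_t)$ to within $\Delta$ in every entry. We require this for all $t<T$ and all sequences of observations and actions.

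For a real cost function $\hat c(i,y,u)$, consider the largest number of accrued distributions that occur at one time $t<T$. Let $\nu^*(T,\epsilon)$ be the minimum of this number over all $\hat c$ with $\|\hat c-c\|_\infty\le\epsilon$.

**Theorem 3.** *Every multi-model system has a recursive state of size $\nu^*(T,\epsilon)$ and error $2\epsilon T$. Conversely, every recursive state with error $\epsilon T/C$ has size at least $\nu^*(T,\epsilon)/C$, where $C$ depends only on $n$, $|\mathcal Y|$ and $|\mathcal U|$.*

*Proof.* See Appendix F. ∎

## V. Size versus Performance Loss

In this section, we evaluate the bounds for fixed cost levels. Fix $n$, $\theta$ and an integer $\bar N\ge8n^3k$. Let $K(T,\Delta)$ be the smallest size that suffices for loss $\Delta$ in every system with horizon $T$ and at most $\bar N$ states that satisfies Assumptions 1 - 2.

**Definition 5.** The *rank* $\kappa$ of $\theta$ is the dimension of the span of $\theta_1,\dots,\theta_k$ over $\mathbb Q$. We say that $\theta$ has *type* $\mu\ge0$ if, for some $c_0>0$, we have $|\theta\cdot v|\ge c_0|v|^{-\mu}$ whenever $v\in\mathbb Z^k$ and $\theta\cdot v\ne0$.

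**Theorem 4.** *Let $\theta$ have rank $\kappa$ and type $\mu$. There is a constant $C$, independent of $T$ and $\Delta$, such that for $0\le\Delta\le T/C$,*

$$\frac1C\min\Big\{T^\kappa,\ T\Big(\frac T\Delta\Big)^{\frac{\kappa-1}{\mu+1}}\Big\}^{n-1}\le K(T,\Delta)\le C\min\Big\{T^\kappa,\ T\Big(\frac T\Delta\Big)^{\frac{\mu}{\mu+1}}\Big\}^{n-1}.$$

*Here and below, such minima are read as $T^\kappa$ when $\Delta=0$.*

*Proof.* See Appendix G. ∎

### A. Examples of Cost Levels

In each example, $0\le\Delta\le T/C$.

*1) Rational costs:* Here $\kappa=1$ and $\mu=0$, so $K(T,\Delta)\asymp T^{n-1}$. Even a small loss proportional to the horizon saves only a constant factor.

*2) Costs that span a real number field of degree $\kappa$:* After clearing denominators, a nonzero $\theta\cdot v$ has field norm at least $1$ in absolute value, and its other $\kappa-1$ conjugates are $O(|v|)$. Thus $\theta$ has type $\kappa-1$, and

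$$K(T,\Delta)\asymp\min\big\{T^\kappa,\ T(T/\Delta)^{1-1/\kappa}\big\}^{n-1}.\tag{3}$$

For the levels $0,1,\sqrt2$, exact optimality needs size of order $T^{2(n-1)}$. A loss of $1$ needs order $T^{3(n-1)/2}$.

*3) Algebraic or generic costs:* Schmidt [19] proved that if $\omega_1,\dots,\omega_\kappa$ are real, algebraic and linearly independent over $\mathbb Q$, and $\mu>\kappa-1$, then $|\omega\cdot v|\,|v|^\mu$ is bounded away from zero on nonzero integer vectors. Hence any real algebraic levels have every type $\mu>\kappa-1$. This covers Euclidean distances on a finite grid. By the Borel-Cantelli lemma, the same holds for almost every $\theta$, with $\kappa=k$. In both cases, (3) holds up to a factor $T^{o(1)}$.

### B. Comparison with Per-Step Error Bounds

We recall the criterion of [1, Definitions 5 - 6]. Let $r,r'$ be cost distributions on a finite metric space. Let $\psi,\psi'$ be nearest-point maps onto their *finite domains*, the sets where they exceed $-\infty$. The distance $\mathcal R(r,r')$ is the larger of two numbers: the Hausdorff distance between these domains, and the maximum of $|r\circ\psi-r'\circ\psi'|$ on their union.

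A summary $\hat\Pi_t=\hat\sigma_t(M_t)$, not necessarily recursive, has *per-step errors* $\epsilon_t$ if, for all $m_t$ and $u_t$,

$$\mathcal R\big(r_t(X_t,\hat\Pi_{t+1}|m_t,u_t),\ r_t(X_t,\hat\Pi_{t+1}|\hat\sigma_t(m_t),u_t)\big)\le\epsilon_t.\tag{4}$$

These joint distributions are defined as in (2), and $\hat\Pi_{t+1}$ is omitted at the last step. The loss bound of [1, Theorem 4] is at least $2\sum_t\epsilon_t$.

**Theorem 5.** *Let $\theta$ have rank $\kappa\ge2$ and type $\kappa-1$. Consider $\Sigma$ with metrics under which pairs $(x,\hat\pi)$ with different $x$ are at distance at least $1$. There is a constant $C$, depending only on $n$ and $\theta$, such that every summary with $\sum_t\epsilon_t\le\Delta\le T/C$ takes at least*

$$C^{-1}\min\{T^\kappa,\ T^2/\Delta\}^{n-1}$$

*values at some time.*

*Proof.* See Appendix H. ∎

For the levels $0,1,\sqrt2$, a summary whose loss on $\Sigma$ is certified by [1, Theorem 4] to be at most $1$ therefore needs order $T^{2(n-1)}$ values, as the exact state does. Rounding the costs gives the same guarantee with $O(T^{3(n-1)/2})$ values.

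## VI. Numerical Example

Consider any system with the levels $0,1,\sqrt2$, which arise when staying, moving straight and moving diagonally are charged by distance. We replace $\sqrt2$ by a reduced fraction $a/b$ with $b<a\le T+1$. Each sum $v_1+v_2a/b$ has exactly one representation with $0\le v_1<a$, and this representation uses the fewest terms. Hence

$$|\mathcal A_T(1,a/b)|=a(T+1)-a(a-1)/2,$$

whereas $|\mathcal A_T(1,\sqrt2)|=\binom{T+2}{2}$. The table evaluates these formulas for $T=10^4$, together with the loss bound of Theorem 1, rounded upward.

| Value used for $\sqrt2$ | Loss bound | Number of accrued costs |
|---|---|---|
| exact | 0 | 50,015,001 |
| 1.414 | 4.28 | 6,821,136 |
| 1.4142 | 0.272 | 45,721,086 |
| 17/12 | 49.1 | 169,881 |
| 99/70 | 1.45 | 985,248 |
| 577/408 | 0.043 | 5,604,401 |

The size bound of Theorem 1 is proportional to the last column raised to the power $n-1$. The last three rows use continued-fraction convergents. The convergent $577/408$ gives fewer values than the decimal $1.414$, with about one hundredth of its loss bound.

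## VII. Conclusion

We determined, up to constant factors in size and loss, the worst-case size of a deterministic recursive state for robust control with additive costs. The optimum is attained by approximating the costs once and then tracking the accrued distribution exactly. The saving depends on how well the cost levels fit a common grid.

Our bounds concern the memory of the controller, not the time needed to design it, and particular systems may need far less. We have not optimized the constants in $n$ and $k$. Extending Theorem 3 to hidden states that change over time is a natural next problem.

## Appendix A - Proof of Theorem 1

Replace each cost $\theta_j$ by $\hat\theta_j$. Take an optimal strategy for the new costs that uses their accrued distribution as its recursive state. Every trajectory's total cost changes by at most $\epsilon T$, and so does every strategy's performance. The loss is therefore at most $2\epsilon T$.

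An accrued distribution is specified by its conditional range, a point where it equals $0$, and at most $n-1$ further values. These values lie in $\hat\theta\cdot\mathcal B_T$. The box $\mathcal B_T\subset\mathbb Z^k$ is covered by $(2k)^k$ translates of $\{0,\dots,\lfloor T/k\rfloor\}^k$, whose image lies in $\mathcal A_T(\hat\theta)$. Hence $|\hat\theta\cdot\mathcal B_T|\le(2k)^k|\mathcal A_T(\hat\theta)|$, and the size bound follows. ∎

## Appendix B - Proof of Lemma 1

We build the frame greedily. Given $v_1,\dots,v_{i-1}$, let $V_{i-1}$ be the span of their images under $L$. Among the nonzero integer vectors with $\|v\|\le\bar\lambda$ and $\operatorname{dist}(Lv,V_{i-1})\ge\delta\|v\|$, choose $v_i$ of least norm. We stop when there is none, which happens after $s\le d$ choices.

Take an orthonormal basis $\xi_1,\dots,\xi_d$ whose first $i$ vectors span $V_i$ for each $i\le s$. For every $i\le d$,

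$$|\xi_i\cdot Lv|\le\delta\|v\|\qquad\text{for all }v\in\mathbb Z^D\text{ with }\|v\|<\lambda_i.$$

This follows from minimality when $i\le s$, and from the stopping rule when $i>s$.

Put $x_i:=L^\top\xi_i/(\delta\lambda_i)$. Then $\operatorname{dist}(x_i\cdot v,\mathbb Z)\le\|v\|/\lambda_i$ for every integer vector $v$, the case $\|v\|\ge\lambda_i$ being trivial. By (1), there is $G_i\in\mathbb Z^D$ with

$$\|L^\top\xi_i-\delta\lambda_iG_i\|_*\le(6D^2+1)\delta=\frac1{2\sqrt d}.$$

The map $v\mapsto(Lv,\epsilon v)$ embeds $(\mathbb R^D,\|\cdot\|)$ isometrically in Euclidean space. Representing the functional in that space, we obtain

$$L^\top\xi_i-\delta\lambda_iG_i=L^\top P_i+\epsilon Q_i,\qquad|P_i|,|Q_i|\le\frac1{2\sqrt d}.$$

Let $\Xi,G,P,Q$ be the matrices with rows $\xi_i,G_i,P_i,Q_i$. Then $|P|,|Q|\le1/2$, and

$$(\Xi-P)L=\operatorname{diag}(\delta\lambda_1,\dots,\delta\lambda_d)\,G+\epsilon Q.$$

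Since $\Xi$ is orthogonal, $S:=(\Xi-P)^{-1}$ exists and $|S|,|S^{-1}|\le2$. Finally, $L-\hat L=\epsilon SQ$ has norm at most $\epsilon$. ∎

## Appendix C - Proof of Lemma 2

The potential in Step 3 is that of [9], modified to allow increments that take different amounts of time.

*Step 1: a family of words.* Put $\ell_i:=\lfloor\lambda_i/\epsilon\rfloor$. Then $1\le\|v_i\|_\infty\le\ell_i\le m$ and $\epsilon\ell_i\le\lambda_i\le2\epsilon\ell_i$. Fix a word of length $\ell_i$ with sum $v_i$, and call it *push $i$*. Set $t_0:=(d+1)m$ and $t_1:=3(d+1)m$.

Choose a largest set $F\subseteq\mathcal B_m$ whose images under $L$ are pairwise more than $13(d+1)\epsilon m$ apart. For each $\omega\in F$, fix a word of length $m$ with sum $\omega$. An *$\omega$-word* is this word followed by zero letters and complete pushes, with total length at most $t_1$. Its sum is $\omega+\sum_ib_iv_i$, where $b\in\mathbb Z^s_{\ge0}$ counts the pushes. We have

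$$\Big|L\sum_ib_iv_i\Big|\le2\epsilon\sum_ib_i\ell_i\le6(d+1)\epsilon m.$$

Hence, for $\omega\ne\omega'$, the sums of an $\omega$-word and an $\omega'$-word have images more than $\epsilon m$ apart. If these words have equal length, they reach different states.

*Step 2: boxes.* Fix $\omega$. For a state $z$ reached at time $t$ by some $\omega$-word, let $\underline b(z)$ and $\overline b(z)$ be the coordinatewise minimum and maximum of $b$ over all such words.

The vectors $Lv_i/\lambda_i$ have length at most $1$ and span a parallelepiped of volume at least $\delta^s$. Each is therefore at distance at least $\delta^d$ from the span of the others. The accuracy gives $\delta^d\lambda_i(\overline b_i(z)-\underline b_i(z))\le\delta^d\epsilon m$, and so

$$\ell_i\big(\overline b_i(z)-\underline b_i(z)\big)\le m.\tag{5}$$

*Step 3: the potential.* Let $\Gamma:=\prod_{i\le s}\{0,\dots,\lfloor m/\ell_i\rfloor\}$, which is a single point if $s=0$. For $x\in\Gamma$ and $t_0\le t\le t_1$, define

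$$\Psi_t(x):=\max_{z:\ \underline b(z)\le x}\ \sum_i\ell_i\big(\overline b_i(z)-x_i\big),$$

where $z$ ranges over the states reached by $\omega$-words at time $t$. Some $\omega$-word of length $t$ has count vector $x$. Together with (5), this gives $0\le\Psi_t(x)\le dm$. Appending a zero letter shows that $\Psi_t(x)$ is nondecreasing in $t$.

Call $t$ *tight* for $(\omega,x)$ if some state at time $t$ has $\underline b(z)=x$. Suppose that $t\le t_1-m$ is not tight. A maximizing state $z$ then has $\underline b_i(z)\le x_i-1$ for some $i$. Let $z'$ be its successor under push $i$, and let $\mathbf e_i$ be the $i$th unit vector. Then

$$\underline b(z')\le\underline b(z)+\mathbf e_i\le x,\qquad\overline b(z')\ge\overline b(z)+\mathbf e_i.$$

It follows that $\Psi_{t+\ell_i}(x)\ge\Psi_t(x)+\ell_i$.

*Step 4: counting.* Start at $t_0$. Advance by $1$ at a tight time, and by the above $\ell_i$ otherwise, until the time is at least $t_1-m$. The total advance is at least $(2d+1)m$. Advances of the second kind raise the potential by at least their length, so they contribute at most $dm$.

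Thus at least $(d+1)m$ of the $2(d+1)m$ times in $[t_0,t_1)$ are tight for $(\omega,x)$. By Step 1, a state witnesses tightness for at most one pair $(\omega,x)$. Averaging over time gives $K\ge|F||\Gamma|/2$. The lemma follows because $\lfloor m/\ell_i\rfloor+1\ge\epsilon m/\lambda_i$. ∎

## Appendix D - Proof of Lemma 3

All implicit constants depend only on $d,D,q$. Put $m:=\lfloor T/(3(d+1)q)\rfloor$. If $m=0$, then $T$ is bounded and both claims are trivial. Otherwise $T=O(m)$, so $\mathcal B_T$ is covered by $O(1)$ translates of $\mathcal B_m$.

If $\epsilon=0$, the words of length $m$ show that $K\ge|L\mathcal B_m|$. Thus $|L\mathcal B_T|=O(K)$, which gives both claims. From now on, let $\epsilon>0$ and $\sigma:=13(d+1)\epsilon m$. We take $C$ large enough for the accuracy requirement of Lemma 2 to hold in both applications below.

*Part 1.* Apply Lemma 1 with $\bar\lambda=\epsilon m$, and put $p:=\operatorname{pk}(L\mathcal B_m,\sigma)$. Every point of $\hat L\mathcal B_T$ is within $\epsilon\sqrt D\,T$ of $L\mathcal B_T$. Hence $\hat L\mathcal B_T$ is covered by $O(p)$ balls of radius $O(\epsilon m)$.

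This set also lies in the lattice $S\operatorname{diag}(\delta\lambda_i)\mathbb Z^d$. Since $|S^{-1}|\le2$ and $\lambda_i\le\epsilon m$, each ball contains $O(\prod_{i\le d}\epsilon m/\lambda_i)$ lattice points. The factors with $i>s$ equal $1$. Lemma 2 now gives $|\hat L\mathcal B_T|=O(K)$.

*Part 2.* We may assume that $\epsilon<\theta_{\max}$, since otherwise $\nu=1$. Apply Lemma 1 to the single row $\theta^\top$, with $\bar\lambda=\epsilon m$. It supplies $\delta$ and $\lambda_1\le\epsilon m$, together with an admissible spacing $|S|\delta\lambda_1$. Thus $\eta(\epsilon)\ge\delta\lambda_1/2$. With $p:=\operatorname{pk}(\theta\cdot\mathcal B_m,\sigma)$, the covering argument of Part 1, applied to $\theta^\epsilon$, gives

$$\nu(T,\epsilon)=O(p\,\epsilon m/\lambda_1).$$

If the frame for $\theta^\top$ is a vector $v_1$, then $\mathbf e_1\otimes v_1,\dots,\mathbf e_d\otimes v_1$ is a $\delta$-frame for $L$, with all norms equal to $\lambda_1$. If it is empty, then $\lambda_1=\epsilon m$ and we use the empty frame. Products of separated sets are separated, so $\operatorname{pk}(L\mathcal B_m,\sigma)\ge p^d$. In both cases, Lemma 2 gives $K\ge\frac12(p\,\epsilon m/\lambda_1)^d$. ∎

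## Appendix E - Proof of Theorem 2

Put $d:=n-1$ and $\Delta:=\epsilon T/C$. We may assume that $H\ge1$ and $\epsilon<\theta_{\max}$, since otherwise $\nu$ is bounded. For $C\ge8n^2k$, we then have $\Delta<2H\theta_\Sigma$.

*Step 1: the optimal value.* The observations do not depend on the hidden mode. Hence $\mathcal J(\boldsymbol g)$ is the largest final load of any machine under any disturbance sequence. The average final load is always $\bar p:=8nH\theta_\Sigma$.

The agent can make all loads equal to $\bar p$. It first waits for $2H$ rounds. Machine $n$ then holds between $8nH-2H$ and $8nH$ jobs of each type, and every other machine holds at most $2H$. At least $2H$ rounds remain, so the steps with $l=1$ suffice to bring machine $n$ to $8nH$ jobs of each type. The remaining jobs bring all other machines to the same number.

Thus the optimal value is $\bar p$. Under a strategy with loss at most $\Delta$, every final load lies in

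$$[\bar p-d\Delta,\ \bar p+\Delta].\tag{6}$$

*Step 2: the agent must wait.* Suppose that such a strategy plays a nonzero action in the first $H$ rounds under some disturbances. Machine $n$ then receives at most $4nH+2nH$ jobs of each type. Its load is at most $\bar p-2nH\theta_\Sigma$, which contradicts (6).

*Step 3: the strategy is a tracker.* Encode a letter $e\in\{-1,0,1\}^{dk}$ by the disturbances of $2d$ rounds. For $i\le d$, rounds $2i-1$ and $2i$ contain two jobs of type $j$ with $l=1$. Send $1+e_{ij}$ of them to machine $i$, and set $w=n$ at all other steps. After $t$ letters with sum $v$, the loads of machines $1,\dots,d$ are

$$t\theta_\Sigma\mathbf 1+Lv,\qquad L=I_d\otimes\theta^\top.$$

Let the tracker start in a dummy state. After each letter, let its state be the value of $Z$ at the last step of that letter. By Step 2, this defines a tracker of length $\lfloor H/(2d)\rfloor=\lfloor T/(16n^2kd)\rfloor$, whose width is at most the size of the strategy.

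Suppose that two words of equal length reach the same state. Continue both with $w=n$ until the horizon. The observed components and the values of $Z$ agree, so all later actions and assignments agree. By (6), the loads after the two words differ by at most $n\Delta$ on each machine. The tracker therefore has accuracy $n\sqrt d\,\Delta$. For large $C$, Part 2 of Lemma 3 completes the proof. ∎

## Appendix F - Proof of Theorem 3

Changing the costs by at most $\epsilon$ changes every finite value in (2) by at most $2\epsilon T$. The accrued distribution of a minimizing $\hat c$ therefore proves the first claim.

For the converse, consider a recursive state of size $K$ and error $\Delta=\epsilon T/C$. List $\mathcal Y\times\mathcal U$ as $(y^j,u^j)$ for $j=0,\dots,D$. The case $D=0$ is trivial. Put $d:=n-1$ and

$$a_j:=\big(c(i,y^j,u^j)-c(n,y^j,u^j)\big)_{i\le d},$$

and let $L$ have columns $a_j-a_0$ for $j\ge1$. If pair $j$ has occurred $v_j$ times before time $t$, then

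$$\big(r_t((i,y_t)|m_t)-r_t((n,y_t)|m_t)\big)_{i\le d}=ta_0+Lv.\tag{7}$$

Encode $e\in\{-1,0,1\}^D$ by $2D+1$ steps. The first step uses pair $0$. Then, for each $j\ge1$, we use $1+e_j$ copies of pair $j$ and $1-e_j$ copies of pair $0$. Let the tracker's state after $b$ letters be $Z_t$ at $t=(2D+1)b$, with $Y_t=y^0$. By (7), this is a tracker for $L$ of length $\lfloor T/(2D+2)\rfloor$, width $K$ and accuracy $4\sqrt d\,\Delta$.

For large $C$, Part 1 of Lemma 3 gives $\hat L$ with $|\hat L-L|\le\epsilon$ and $|\hat L\mathcal B_T|=O(K)$. Define $\hat c$ by adding $(\hat L-L)_{ij}$ to $c(i,y^j,u^j)$ for $i\le d$ and $j\ge1$. Then $\|\hat c-c\|_\infty\le\epsilon$.

For these costs, the vector in (7) lies in $ta_0+\hat L\mathcal B_T$. Together with $y_t$, it determines the accrued distribution. Thus $\nu^*(T,\epsilon)\le|\mathcal Y|\,|\hat L\mathcal B_T|=O(K)$. ∎

## Appendix G - Proof of Theorem 4

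Implicit constants may now depend on $n,\theta,\mu,\bar N$. By Theorems 1 - 2, there is a constant $C'$ such that

$$\frac{\nu(T,C'\Delta/T)^{n-1}}{C'}\le K(T,\Delta)\le C'\min\{\nu(T,0),\ \nu(T,\Delta/(2T))\}^{n-1}.$$

It suffices to estimate $\nu(T,\epsilon)$ for $\epsilon$ below a small constant.

*Upper bound.* The levels generate a free abelian group of rank $\kappa$. In a fixed basis, the elements of $\mathcal A_T(\theta)$ have coordinates $O(T)$, so $\nu(T,0)=O(T^\kappa)$.

For $\epsilon>0$, apply Lemma 1 to $\theta^\top$ with $\bar\lambda=1$. If the frame is empty, then $\lambda_1=1$. Otherwise $\theta\cdot v_1\ne0$, and

$$\lambda_1\ge\max\{c_0|v_1|^{-\mu},\ \epsilon|v_1|\}\ge(c_0\epsilon^\mu)^{1/(\mu+1)}.$$

Since $\eta(\epsilon)\ge\delta\lambda_1/2$, we obtain

$$\nu(T,\epsilon)\le1+\frac{T(\theta_{\max}+\epsilon)}{\eta(\epsilon)}=O\big(T\epsilon^{-\mu/(\mu+1)}\big).$$

*Lower bound.* Order the levels so that $\theta_1,\dots,\theta_\kappa$ are linearly independent over $\mathbb Q$. For integers $m\ge b\ge1$, put

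$$\mathcal I(m,b):=\{0,\dots,m\}\times\{0,\dots,b\}^{\kappa-1}\times\{0\}^{k-\kappa}.$$

We claim that there is $c_1>0$ such that, whenever $\|\hat\theta-\theta\|_\infty\le c_1b^{-\mu-1}$,

$$|\hat\theta\cdot(v-v')|\ge c_1b^{-\mu}\qquad\text{for all distinct }v,v'\in\mathcal I(m,b).\tag{8}$$

Take $c_1\le\theta_1/2$, so that $\hat\theta_1\ge\theta_1/2$ and $|\hat\theta_j|\le\theta_\Sigma$ for $j\ge2$. Let $w:=v-v'$. If $|w_1|>4k\theta_\Sigma b/\theta_1$, the first term dominates, and $|\hat\theta\cdot w|\ge k\theta_\Sigma b\ge c_1$. Otherwise $\|w\|_1\le C_1b$ for a constant $C_1$. Since $\theta\cdot w\ne0$,

$$|\hat\theta\cdot w|\ge c_0(C_1b)^{-\mu}-c_1C_1b^{-\mu}.$$

This proves (8) for small $c_1$.

Bounded horizons are absorbed in the constant, so assume that $T\ge k$ and $\epsilon\le c_1$. Take $m=\lfloor T/k\rfloor$ and $b=\min\{m,\lfloor(c_1/\epsilon)^{1/(\mu+1)}\rfloor\}$, with $b=m$ if $\epsilon=0$. Applying (8) to $\theta^\epsilon$ gives $\nu(T,\epsilon)\ge(m+1)(b+1)^{\kappa-1}$, which is the required bound. ∎

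## Appendix H - Proof of Theorem 5

Put $d:=n-1$ and $m:=\lfloor H/d\rfloor$. We may assume that $m\ge1$, since bounded horizons are absorbed in the constant. Choose $t\ge\lfloor T/2\rfloor$ with $\epsilon_t\le2\Delta/T<1$.

Consider the two distributions in (4). Any point $(x,\hat\pi)$ in the finite domain of one has a nearest point in the finite domain of the other, at distance less than $1$. That point has the same $x$, and the two values differ by at most $\epsilon_t$. Maximizing over $\hat\pi$ shows that the two marginals on $\mathcal X$ differ by at most $\epsilon_t$.

The first marginal is $r_t(\cdot|m_t)$, and the second depends on $m_t$ only through $\hat\sigma_t(m_t)$. Hence memories with the same summary have accrued distributions within $2\epsilon_t$ of each other.

Now consider memories in which the agent has always waited. The first $dm$ rounds end by time $t$. For $1\le b\le m$ and any $v^1,\dots,v^d\in\mathcal I(m,b)$, the disturbances can give each machine $i\le d$ the load $\theta\cdot v^i$, and send all other jobs to machine $n$.

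The accrued distribution is the load vector minus its largest entry, and the total load is the same for all these memories. Two of them with the same summary therefore have loads within $4\epsilon_t\le8\Delta/T$ on every machine.

Take $b=\min\{m,\lfloor(c_1T/(9\Delta))^{1/(\kappa-1)}\rfloor\}$, with $b=m$ if $\Delta=0$. For large $C$, we have $b\ge1$. By (8) with $\hat\theta=\theta$ and $\mu=\kappa-1$, distinct tuples $(v^1,\dots,v^d)$ give loads more than $8\Delta/T$ apart on some machine. The summary thus takes at least

$$\big((m+1)(b+1)^{\kappa-1}\big)^d\ge C^{-1}\min\{T^\kappa,\ T^2/\Delta\}^{n-1}$$

values at time $t$. ∎
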